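# The detection threshold for chiral zero modes under Gaussian non-Hermitian perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chiral GUE matrix of size $N$ with $\nu$ zero modes is perturbed by an elliptic Ginibre matrix. The entries of the perturbation have variance $t$, in units where the mean level spacing near the origin is $\pi$. The ellipticity is fixed, and only the purely anti-Hermitian case is excluded. We determine how well any test based on all $N$ perturbed eigenvalues can distinguish two indices. For $1\ll t\ll N$ and $\nu,\nu'\ll t$, the total variation distance between the two spectra is $2\Phi(\sqrt J\,|\nu^2-\nu'^2|/2t)-1+o(1)$, where $\Phi$ is the normal distribution function and $J$ is an explicit function of the ellipticity. Within the range $t\ll N$, a large number $\nu\ll N$ of zero modes therefore stays detectable until $t\sim\nu^2$, and no longer. This is far beyond the perturbative range $t\ll\nu$.

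## I. Introduction

Exact zero modes are the simplest spectral trace of topology. In QCD they count the winding number of the gauge field, and in a topological superconductor they signal Majorana states. A lattice discretization or a coupling to an environment can violate the protecting symmetry, and Hermiticity as well. The zero modes then spread out and can be confused with ordinary small eigenvalues [1]. Kieburg, Mielke, Rud and Splittorff [2] asked whether modes of topological origin can still be recognized. We take up this question in the following form: *What can any procedure, given every eigenvalue of the perturbed operator, learn about the number of zero modes?*

A positive answer is known when first order perturbation theory applies. The former zero modes then form a separate Gaussian ensemble of size $\nu$. This was found for the Wilson–Dirac operator in [3], explained by a matrix central limit theorem in [4], and extended to non-Hermitian perturbations in [2]. The Hermitian crossover at fixed $\nu$ was solved in [5]. At the other end, the microscopic density on a coarse lattice was observed to lose its dependence on the index [6]. That observation concerns one local statistic. It does not say whether the index can be read from the rest of the spectrum.

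We consider the model
$$K=A+P,\qquad A=\begin{pmatrix}0&W\\W^\dagger&0\end{pmatrix},\qquad P=\sqrt{(1-\theta)t}\;G_R+i\sqrt{\theta t}\;G_I. \tag{1.1}$$
Here $N=2n+\nu$, and $W$ is an $n\times(n+\nu)$ matrix of independent centered complex Gaussians with $\mathbb E|W_{jk}|^2=2N$. The matrices $G_R,G_I$ are GUE with entries of unit variance, and all three matrices are independent. The spectrum of $A$ asymptotically fills $[-2N,2N]$, with mean density $1/\pi$ near the origin. The perturbation is the first model of [2] with GUE spectra, and its ellipticity is $1-2\theta$. The perturbative condition of [2] amounts here to $t\ll\nu$.

We find that, for $\theta<1$ and $1\ll t\ll N$, the decisive scale is $t\sim\nu^2$. The reason is that the zero modes repel their neighbors, so that $\operatorname{Im}\operatorname{Tr}(A-iy)^{-1}\approx\sqrt{1+\nu^2/y^2}$ for $1\ll y\ll N$. The perturbation blurs energies below $t$. At $y\sim t\gg\nu$ a signal of size $\nu^2/t^2$ remains, against fluctuations of size $1/t$. The main difficulty is to prove that no other function of the $N$ complex eigenvalues does better.

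Sharp results of this kind are known for spiked models. There the likelihood ratio can be evaluated [7], or one can optimize within the class of linear statistics [8]. Chen and Li [9] rule out eigenvalue tests against a Gaussian ensemble, after noise is added, by coupling Dyson Brownian motions. In our problem both hypotheses are full-rank deformations, and we do not evaluate the likelihood ratio. Instead we show that the correlations of an arbitrary test with cycles of entries of the perturbation are exactly divided differences of its gradient. Bessel's inequality then forces every test to respond smoothly to the unperturbed spectrum. Signed cycles are a standard tool in detection problems [10], and our use of loop equations follows [11, 12].

Section II states the result. Section III reduces it to a Hermitian problem. Section IV treats arbitrary tests, and Section V constructs statistics that attain the bound. Section VI compares neighboring indices. Section VII completes the proof and gives two consequences, and Section VIII concludes.

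## II. The Threshold – Two Realizations

Let $\mathbb P_\nu$ be the law of the unordered eigenvalues of $K$. A *test* is a measurable function $f$ of the observed data with values in $[0,1]$. The total variation distance is $\|\mathbb P_\nu-\mathbb P_{\nu'}\|=\sup_f|\mathbb E_\nu f-\mathbb E_{\nu'}f|$. Put
$$J(\theta)=\frac18\int_0^\infty\frac{\mu(1+\theta\mu)}{e^\mu+1+\theta\mu}\,d\mu .$$

**Theorem.** *Fix $\theta\in[0,1)$. Let $N\to\infty$, and let $t$ and the indices $\nu,\nu'\ge0$ depend on $N$, with $\nu\equiv\nu'\equiv N \pmod 2$ and*
$$t\to\infty,\qquad t/N\to0,\qquad \max(\nu,\nu')/t\to0. \tag{2.1}$$
*Set $\gamma=\sqrt{J(\theta)}\,|\nu^2-\nu'^2|/t$. Then*
$$\|\mathbb P_\nu-\mathbb P_{\nu'}\|=2\Phi(\gamma/2)-1+o(1). \tag{2.2}$$
*Moreover, for each fixed $\alpha\in(0,1)$,*
$$\sup\{\mathbb E_{\nu'}f:\ \mathbb E_\nu f\le\alpha\}=\Phi\big(\Phi^{-1}(\alpha)+\gamma\big)+o(1). \tag{2.3}$$

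For comparing two indices, the whole spectrum is thus worth one Gaussian measurement of $\nu^2$ with standard deviation $t/\sqrt J$.

### A. Hermitian perturbation

At $\theta=0$ the model is the transition from the chiral GUE to the GUE, which describes the massless Hermitian Wilson–Dirac operator [5]. Here $J(0)=\pi^2/96$. For $\nu\ll t\ll\min(\nu^2,N)$, no test separates $\nu$ from $\nu+2$. Nevertheless, for even $N$, index $\nu$ can be told from index $0$ with vanishing error.

### B. Non-Hermitian perturbation

The value $\theta=1/2$ gives a Ginibre perturbation. The function $J$ is bounded and strictly increasing in $\theta$. At equal total variance, a non-Hermitian perturbation therefore hides strictly less than a Hermitian one, but the scale of the threshold is the same.

From now on (2.1) is assumed. We write $\|\cdot\|$ and $\|\cdot\|_2$ for the operator and Hilbert–Schmidt norms of a matrix. We use Wick products $:\!\cdot\!:$, the Cameron–Martin formula, the Gaussian Poincaré inequality and the Wiener chaos expansion [13]. Divided differences [14] are written $g[x_1,\dots,x_m]$.

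## III. Factorization of the Eigenvalue Density

We first replace the complex spectrum by Hermitian data. A related correspondence between the limiting densities is due to Hall and Ho [15].

**Lemma 1.** *Let $X$ be a random Hermitian matrix with a conjugation-invariant density $p$, let $G_I$ be an independent GUE matrix, and let $s>0$. Let $\lambda_j,u_j$ be the eigenvalues and unit eigenvectors of $X+\sqrt s\,G_I$. The spectrum of $X+i\sqrt s\,G_I$ and the set*
$$\mathcal O=\{(\lambda_j,\ u_j^\dagger Xu_j)\}_{j\le N}$$
*can each be generated in law from the other, by Markov kernels that do not depend on $p$.*

*Proof.* Label the eigenvalues uniformly at random, and let $\Delta$ be the Vandermonde determinant. Use the Schur decomposition $X+i\sqrt s\,G_I=U(x+iy+2T)U^\dagger$, with $x,y$ real diagonal and $T$ strictly upper triangular. Its Jacobian is proportional to $|\Delta(x+iy)|^2$ [16]. With $O=T+T^\dagger$ we have $U^\dagger XU=x+O$ and $s\|G_I\|_2^2=|y|^2+\|O\|_2^2$. Hence $(x,y)$ has density proportional to
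$$q(x)\,|\Delta(x+iy)|^2e^{-|y|^2/2s},\qquad q(x)=\int p(x+O)\,e^{-\|O\|_2^2/2s}\,dO,$$
where $O$ runs over Hermitian matrices with zero diagonal.

Next write $X+\sqrt s\,G_I=U\lambda U^\dagger$ and $U^\dagger XU=x+O$. Then $(x,\lambda)$ has density proportional to
$$q(x)\,\Delta(\lambda)^2e^{-|\lambda-x|^2/2s}.$$
In both cases the conditional law given $x$ does not involve $p$. It remains to show that the two laws of $x$ agree. This follows from
$$\mathbb E|\Delta(x+i\sqrt s\,\zeta)|^2=\mathbb E\,\Delta(x+\sqrt s\,\zeta)^2,$$
where $\zeta$ is standard normal in $\mathbb R^N$. The two sides result from applying $e^{-s(\nabla-\nabla')^2/2}$ and $e^{s(\nabla+\nabla')^2/2}$ to $\Delta(x)\Delta(x')$ and setting $x'=x$. Since $\Delta$ is harmonic, both operators act as $e^{s\nabla\cdot\nabla'}$. ∎

By unitary invariance of the perturbation, we may conjugate $A$ by a Haar unitary in order to apply Lemma 1, and then take it diagonal. We also divide all matrices by $t$. Let $a=\operatorname{diag}(a_k)$ contain the eigenvalues of $A/t$. Introduce the independent GUE matrices
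$$G=\sqrt{1-\theta}\,G_R+\sqrt\theta\,G_I,\qquad G'=\sqrt\theta\,G_R-\sqrt{1-\theta}\,G_I,$$
and set
$$\kappa=\sqrt{\frac{\theta}{1-\theta}},\quad \tilde G=\frac{G_R}{\sqrt{1-\theta}}=G+\kappa G',\quad X=a+\frac{1-\theta}{\sqrt t}\tilde G,\quad H=a+\frac G{\sqrt t}.$$
It suffices to prove the theorem for tests $f(\mathcal O)$, where $\lambda_j,u_j$ belong to $H$. For $\theta=0$ this is immediate, since $X=H$.

## IV. Response of an Arbitrary Test – Cycles and Divided Differences

In this section $a$ is fixed. Define
$$\rho_a=\frac1t\sum_k\delta_{a_k},\qquad b(\omega)=\int\frac{\omega\,d\rho_a(x)}{x^2+\omega^2},\qquad \psi_\omega(x)=\frac{x}{x^2+\omega^2}.$$

### A. Finite matrix size

Let $\mathsf w=G^1\cdots G^m$ be a word in the letters $G,G',\tilde G$. For a tuple $\mathbf k$ of distinct indices, let $\mathsf w_{\mathbf k}$ be the cycle $G^1_{k_1k_2}\cdots G^m_{k_mk_1}$ minus its mean. The mean vanishes unless $m=2$. Set
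$$c_{\mathsf w}(\mathbf k)=t^{m/2}\,\mathbb E[f\,\mathsf w_{\mathbf k}\mid a],\qquad g(a_k)=c_{\tilde G}(k),\qquad h(a_k)=c_{G'}(k).$$
Sums over $\mathbf k$ always run over distinct indices.

**Lemma 2.** *Let $F(a)=\mathbb E[f\mid a]$. Then $g(a_k)=\partial F/\partial a_k$, and*
$$t^{-m}\sum_{\mathbf k}|c_{\mathsf w}(\mathbf k)|^2\le m(1-\theta)^{-m}. \tag{4.1}$$
*Whenever $a_{k_1},\dots,a_{k_m}$ are distinct,*
$$c_{\tilde G\cdots\tilde G}(\mathbf k)=g[a_{k_1},\dots,a_{k_m}],\qquad c_{\tilde G\cdots\tilde GG'}(\mathbf k)=h[a_{k_1},\dots,a_{k_m}]. \tag{4.2}$$

*Proof.* Each $\mathsf w_{\mathbf k}$ has variance at most $(1-\theta)^{-m}$. Two of them are orthogonal unless their tuples differ by a cyclic rotation. Bessel's inequality gives (4.1).

Shifting $a$ by a Hermitian matrix $B$ is equivalent to shifting $G_R$. The Cameron–Martin formula gives
$$F(a+B)=\mathbb E\big[f:\!e^{\sqrt t\operatorname{Tr}B\tilde G}\!:\ \big|\,a\big], \tag{4.3}$$
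which identifies $g$. Likewise, for $G^\bullet=\tilde G$ or $G'$, the matrix function $\Gamma(a)=\sqrt t\,\mathbb E[fG^\bullet\mid a]$ satisfies
$$\Gamma(a+B)=\sqrt t\,\mathbb E\big[f:\!e^{\sqrt t\operatorname{Tr}B\tilde G}G^\bullet\!:\ \big|\,a\big].$$
Thus $\Gamma$ extends to an entire function of a complex matrix. It commutes with unitary conjugation because $f$ is invariant. By analytic continuation it commutes with every similarity transformation. In particular $\Gamma(a)$ is diagonal.

Take $B=\sum_{i<m}s_iE_{k_{i+1}k_i}$, where $E_{kl}$ are matrix units. Then $a+B$ is similar to $a$ by a transformation acting only on the coordinates $k_1,\dots,k_m$. On these coordinates $\Gamma(a+B)=q(a+B)$, where the polynomial $q$ interpolates the corresponding diagonal entries of $\Gamma(a)$. By Opitz's formula for bidiagonal matrices [14], the $(k_m,k_1)$ entry is $s_1\cdots s_{m-1}\,q[a_{k_1},\dots,a_{k_m}]$. Comparing coefficients of $s_1\cdots s_{m-1}$ proves (4.2). ∎

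**Lemma 3.** *There are $\delta,C>0$, depending only on $\theta$, such that the following holds for large $t$. If $[-2\delta,2\delta]$ contains at least $\delta t/20$ distinct eigenvalues of $a$, then $|g[x,x']|\le C$ for any two of them and for every test.*

*Proof.* Let $m=\lceil\log t\rceil$. Draw distinct nodes $z_1,\dots,z_m$ uniformly from the other eigenvalues in the interval. Put $q_j(x)=\prod_{i\le j}(x-z_i)$. Newton's interpolation formula and the Leibniz rule give
$$g[x,x']=\sum_{j=2}^m g[z_1,\dots,z_j]\,q_{j-1}[x,x']+g[\mathbf z,x]\,q_m[x,x']+g[\mathbf z,x,x']\,q_m(x').$$
There are at least $(\delta t/40)^j$ choices of the first $j$ nodes. Set $\ell=\sqrt{40/((1-\theta)\delta)}$. By (4.1), the average of $|g[z_1,\dots,z_j]|$ is at most $\sqrt j\,\ell^j$. The averages of $|g[\mathbf z,x]|$ and $|g[\mathbf z,x,x']|$ are at most $Ct\sqrt m\,\ell^m$.

Also $|q_j(x')|\le(4\delta)^j$ and $|q_j[x,x']|\le j(4\delta)^{j-1}$. Choose $\delta$ so that $4\delta\ell\le e^{-2}$. After averaging, the sum is bounded and the last two terms are $O(t\,m^{3/2}e^{-2m})=o(1)$. ∎

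### B. The large $N$ limit

Call a deterministic sequence of matrices $a$ *regular* if each spectrum is symmetric about zero and $b(\omega)\to1$ for all $\omega>0$. By convergence of Stieltjes transforms, $\rho_a/(1+x^2)$ then converges weakly to $\rho/(1+x^2)$, where $d\rho=dx/\pi$.

Write the odd part of a real $\phi\in L^2(\mathbb R)$ as $\int_0^\infty\check\phi(\xi)\sin(\xi x)\,d\xi$, and put $\mu=2\xi$ throughout. Thus $\check\psi_\omega=e^{-\omega\xi}$. Let $\mathcal R$ be the real span of the functions $\partial_\omega^j\psi_\omega$ with $\omega>0$ and $j\ge0$. Since
$$\psi_\omega[x_1,\dots,x_m]=(-1)^{m-1}\operatorname{Re}\prod_i(x_i-i\omega)^{-1}, \tag{4.4}$$
every $\psi\in\mathcal R$ satisfies $|\psi[\mathbf x]|\le C\prod_i(1+|x_i|)^{-1}$.

If $\phi[\mathbf x]\in L^2(\rho^{\otimes m})$ and $\psi\in\mathcal R$, then
$$Q_m(\phi,\psi):=\int\phi[\mathbf x]\,\psi[\mathbf x]\,d\rho^{\otimes m}=\int_0^\infty\check\phi\,\check\psi\,\frac{\mu^{m-1}}{(m-1)!}\,d\xi. \tag{4.5}$$
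To see this, fix the differences $x_i-x_1$ and apply Plancherel's theorem in $x_1$. By the Hermite–Genocchi formula, the resulting multiplier is, up to a phase, the Fourier transform in these differences of a simplex of volume $|\xi|^{m-1}/(m-1)!$. A second application of Plancherel's theorem gives (4.5).

For $\psi\in\mathcal R$ define the real random variables
$$C_m(\psi)=\frac{t^{-m/2}}m\sum_{\mathbf k}\psi[a_{\mathbf k}]\,(G\cdots G)_{\mathbf k},\qquad C'_m(\psi)=t^{-m/2}\sum_{\mathbf k}\psi[a_{\mathbf k}]\,(G\cdots GG')_{\mathbf k}.$$

**Lemma 4.** *Consider a regular sequence.*

*(a) The $C_m$ and $C'_m$ converge jointly, with all moments, to centered Gaussian variables with covariance forms $Q_m/m$ and $Q_m$. The limits for different words are independent.*

*(b) Every sequence of tests has a subsequence along which, for some $g_\infty,h_\infty\in L^2(\rho)$, all $m$ and all $\psi\in\mathcal R$,*
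$$\int g\psi\,d\rho_a\to Q_1(g_\infty,\psi),$$
$$\mathbb E[fC_m(\psi)]\to\tfrac1mQ_m(g_\infty-m\kappa h_\infty,\psi),\qquad \mathbb E[fC'_m(\psi)]\to Q_m(h_\infty,\psi).$$

*Proof.* (a) Expand a joint moment into products of cycles. A product has mean zero unless each edge of each cycle lies on another cycle. Summing over a vertex that lies on $j\ge2$ cycles gives a factor $O(t^{1-j/2})$. In the limit every vertex therefore lies on exactly two cycles. Consecutive edges of a cycle must then be shared with the same partner, so the cycles coincide in pairs. This is Wick's formula. A cycle of $C_m$ can be matched in $m$ ways, and a cycle of $C_m'$ in one way.

(b) By (4.1), along a subsequence every measure $t^{-m}\sum_{\mathbf k}c_{\mathsf w}(\mathbf k)\delta_{a_{\mathbf k}}$ converges vaguely to $c^\infty_{\mathsf w}\rho^{\otimes m}$, with $c^\infty_{\mathsf w}\in L^2$. By Cauchy–Schwarz, the convergence also holds on bounded boxes and against $\psi[\mathbf x]$. Away from the diagonals, (4.2) passes to the limit. The two words in (4.2) thus have limits $g_\infty[\mathbf x]$ and $h_\infty[\mathbf x]$.

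We claim that $c^\infty_{\mathsf w}=0$ if $\mathsf w$ is a word in $G,G'$ with $j\ge2$ letters $G'$. It is enough to test against a product of pairwise disjoint bounded intervals. Let $\Pi_i$ be the corresponding spectral projections of $a$, each of rank $O(t)$. We must bound the correlation of $f$ with
$$t^{-m/2}:\!\operatorname{Tr}(\Pi_1G^1\cdots\Pi_mG^m)\!:\ =\ t^{-j/2}:\!\operatorname{Tr}(B_1G'\cdots B_jG')\!:\,.$$
Here each $B_l$ is a projection or a product of blocks $\Pi_iG\Pi_{i+1}/\sqrt t$, and on the right only $G'$ is Wick ordered. The norms $\|B_l\|$ have bounded moments, and $\|B_1\|_2^2\le Ct\|B_1\|^2$.

Given $G$, the test depends on $G'$ only through the independent standard normal variables $\zeta_i=u_i^\dagger G'u_i$. Conditioning on them replaces $G'$ by $\operatorname{diag}(\zeta)$ in the basis $(u_i)$. The result has conditional second moment at most
$$j!\,t^{-j}\sum_{i_1,\dots,i_j}\big|(B_1)_{i_ji_1}\cdots(B_j)_{i_{j-1}i_j}\big|^2\le j!\,t^{-j}\|B_1\|_2^2\prod_{l\ge2}\|B_l\|^2.$$
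Its expectation is $O(t^{1-j})$, which proves the claim.

Now expand $\tilde G=G+\kappa G'$ in (4.2). By the claim and cyclic symmetry, every word in $G,G'$ with exactly one $G'$ has limit $h_\infty[\mathbf x]$. The word $G\cdots G$ therefore has limit $(g_\infty-m\kappa h_\infty)[\mathbf x]$. ∎

## V. Distribution of the Test Statistic – a Central Limit Theorem

### A. The unperturbed spectrum

Now let $a$ be random. The squares $y_1,\dots,y_n$ of its positive entries have density proportional to $\Delta(y)^2\prod_k y_k^\nu e^{-t^2y_k/2N}$. Let $F$ be a smooth symmetric function of the $a_k$ with bounded gradient, and write $F'(a_k)=\partial F/\partial a_k$. Integrate by parts along the vector field $\sum_k y_k(y_k+\omega^2)^{-1}\partial_{y_k}$, with $\operatorname{Re}\omega>0$. There is no boundary term. Using $tb=\nu/\omega+2\omega\sum_k(y_k+\omega^2)^{-1}$, we obtain
$$\mathbb E[F\,t\mathcal P]=-2\,\mathbb E\int F'\psi_\omega\,d\rho_a,\qquad \mathcal P=b^2+\frac{\omega t}Nb-1-\frac{\nu^2}{t^2\omega^2}. \tag{5.1}$$
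Let $\beta(\omega)$ be the root of this quadratic in $b$ that tends to $1$. Put $D(\omega)=t(b(\omega)-\beta(\omega))$.

**Lemma 5.** *The function $D$ and its derivatives are bounded in $L^2$, locally uniformly in $\operatorname{Re}\omega>0$. Uniformly over $F$ as above with $|F|\le1$,*
$$\mathbb E[FD(\omega)]=-\mathbb E\int F'\psi_\omega\,d\rho_a+o(1), \tag{5.2}$$
*and this relation may be differentiated in $\omega$.*

*Proof.* Taking $F=1$ in (5.1) gives $\mathbb E\,b(1)^2\le2$. We have $|b(\omega)|\le Cb(1)$ locally uniformly. Taking $F=\overline{t\mathcal P}$ therefore gives $\mathbb E|t\mathcal P|^2\le C\,\mathbb E(1+b(1))^2\le C$.

Now $t\mathcal P=D\,(b+\beta+\omega t/N)$ and $\operatorname{Re}b>0$. Hence $D$ is bounded in $L^2$, and $t\mathcal P-2D\to0$ in $L^1$. Cauchy's formula gives the statements about derivatives. ∎

In particular $b\to1$ in probability. Every subsequence thus has a further subsequence that is almost surely regular. Limits proved for all regular sequences consequently hold in probability.

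### B. The perturbed spectrum

Let $R=(H-i\eta)^{-1}$, and let $L=\log|\det(H-i\eta)|$ for $\eta>0$. Let $\mathcal N=G_I\cdot\nabla_{G_I}-\nabla_{G_I}^2$ be the number operator of $G_I$, with $G_R$ held fixed. Direct differentiation gives
$$\mathcal NL=\operatorname{Re}\Big[\sum_j\frac{\lambda_j-u_j^\dagger Xu_j}{\lambda_j-i\eta}+\frac\theta t(\operatorname{Tr}R)^2\Big],$$
which is a function of $\mathcal O$. For a finite real sum $p(\xi)=\sum_ip_ie^{-\omega_i\xi}$ with all $\omega_i>2$, define the statistic
$$\Sigma_p=\sum_ip_i\,(1-2\theta\partial_\eta-\mathcal N)\,\partial_\eta L\,\Big|_{\eta=\omega_i-1}.$$
Put $w=e^\mu+1+\theta\mu$ and $\mathcal W=\mu(1+\theta\mu)/(4w)$, so that $J=\int_0^\infty\mathcal W\,d\xi$. Set
$$V_p=\int_0^\infty\mathcal W\,(wp)^2\,d\xi,\qquad d_p=\int_0^\infty\mathcal W\,wp\,d\xi.$$
Let $\phi_p\in\mathcal R$ be given by $\check\phi_p=wp$.

**Proposition 6.** *There are constants $\bar\Sigma_\nu$ and random variables $Z$, bounded in $L^2$, such that under index $\nu$ we have $\Sigma_p-\bar\Sigma_\nu-Z\to0$ in probability and $Z\Rightarrow N(0,V_p)$. Furthermore,*
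$$\bar\Sigma_{\nu'}-\bar\Sigma_\nu=(d_p+o(1))\,\frac{\nu'^2-\nu^2}t, \tag{5.3}$$
*and, uniformly over all tests,*
$$\mathbb E_\nu[fZ]=-\frac12\,\mathbb E_\nu\int g\,\phi_p\,d\rho_a+o(1). \tag{5.4}$$

*Proof. Step 1: the conditional mean.* In the first three steps, expectations are conditional on $a$. For $\operatorname{Re}\eta>0$ put $\bar b=-it^{-1}\mathbb E\operatorname{Tr}R$ and $M_0=(a-i(\eta+\bar b))^{-1}$. The mean spectrum of $H$ is symmetric, so $\bar b>0$ for real $\eta$. In general $t^{-1}\mathbb E\|R\|_2^2=\operatorname{Re}\bar b/\operatorname{Re}\eta$. Gaussian integration by parts and the Poincaré inequality give
$$\mathbb ER=M_0+M_0\,\mathbb E\big[(t^{-1}\operatorname{Tr}R-i\bar b)R\big],\qquad \operatorname{Var}(\operatorname{Tr}BR)\le t^{-1}\mathbb E\|RBR\|_2^2 \tag{5.5}$$
for deterministic $B$. Taking the trace and using Cauchy–Schwarz,
$$|\bar b-b(\eta+\bar b)|\le t^{-2}\operatorname{Re}\bar b\,/(\operatorname{Re}\eta)^4. \tag{5.6}$$

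We work on the event $\mathcal E=\{b(8)\le2\}$, whose probability tends to one. Since $b(\omega)/\omega$ decreases for real $\omega$, (5.6) gives $\bar b(8)\le2b(8+\bar b(8))\le(8+\bar b(8))/2$. Thus $\bar b(8)\le8$. As $|\bar b(\eta)|\le C\bar b(8)$ locally uniformly, (5.6) now gives $\bar b\to1$.

Let $\bar\beta_\nu(\eta)$ be the solution near $1$ of $\bar\beta=\beta(\eta+\bar\beta)$. By (5.6), $t(\bar b-\beta(\eta+\bar b))=D(\eta+\bar b)+O(1/t)$. Since $\partial_\omega\beta\to0$, Lemma 5 yields
$$t(\bar b-\bar\beta_\nu)-D(\eta+1)\to0$$
in probability. This holds locally uniformly, and hence with derivatives. Now $\mathbb E\,\partial_\eta L=t\bar b$, while $\mathcal N\partial_\eta L$ has mean zero. Therefore $\mathbb E[\Sigma_p\mid a]-\bar\Sigma_\nu-D_p\to0$ in probability, where
$$D_p=\sum_ip_i(1-2\theta\partial)D(\omega_i),\qquad \bar\Sigma_\nu=t\sum_ip_i(1-2\theta\partial)\bar\beta_\nu(\omega_i-1).$$

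By the implicit function theorem, $\bar\beta_\nu$ is analytic in $\eta$, $\nu^2/t^2$ and $t/N$. Where the last two variables vanish, its derivative in $\nu^2/t^2$ is $1/(2\omega^2)$, with $\omega=\eta+1$. Since
$$(1-2\theta\partial_\omega)\frac1{2\omega^2}=\frac14\int_0^\infty\mu(1+\theta\mu)e^{-\omega\xi}\,d\xi,$$
we obtain (5.3). We set
$$Z=D_p+1_{\mathcal E}\big(\Sigma_p-\mathbb E[\Sigma_p\mid a]\big).$$

*Step 2: the chaos expansion.* Let $\eta>0$. For $m\ge1$, the $m$th derivative of $L$ in $G$ is the real part of the symmetrization of
$$(B_1,\dots,B_m)\mapsto(-1)^{m-1}(m-1)!\,t^{-m/2}\operatorname{Tr}(RB_1\cdots RB_m).$$
Its Hilbert–Schmidt norm, and that of each of its $\eta$-derivatives, is at most $C(\|R\|_2/\sqrt t)^m$. The function $\|R\|_2/\sqrt t$ is Lipschitz in $G$ with constant $O(1/t)$, so on $\mathcal E$ all its moments are bounded.

The operator $\mathcal N$ preserves the $m$th chaos of $(G_R,G_I)$ and has norm at most $m$ there. The derivative bounds therefore show that $\Sigma_p$ has bounded conditional variance on $\mathcal E$. They also show that the chaoses above order $m_0$ contribute $O(1/m_0)$ to this variance.

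Take a regular sequence, and let $M=(a-i\omega)^{-1}$ with $\omega=\eta+1$. By (5.5), $t^{-1}\operatorname{Tr}(R-M)B\to0$ in $L^2$, uniformly for $\|B\|_2^2\le Ct$. With an independent copy $R'$ of $R$, it follows that
$$t^{-m}\|\mathbb ER^{\otimes m}-M^{\otimes m}\|_2^2=t^{-m}\Big[\mathbb E(\operatorname{Tr}RR'^\dagger)^m-2\operatorname{Re}\mathbb E(\operatorname{Tr}RM^\dagger)^m+(\operatorname{Tr}MM^\dagger)^m\Big]\to0.$$
The kernel of the $m$th chaos of $L$ is its mean $m$th derivative divided by $m!$. We may thus replace $R$ by $M$ in that kernel. Tuples with a repeated index contribute $O(1/t)$ to its squared norm. By (4.4), the $m$th chaos of $L$ is therefore $C_m(\psi_\omega)+o(1)$ in $L^2$. Both sides have bounded $\eta$-derivatives of all orders, so this relation may be differentiated.

On a cycle, $\mathcal N$ replaces one factor $G$ at a time by $\sqrt\theta\,G_I=\theta G-(1-\theta)\kappa G'$. Hence $\mathcal NC_m=\theta mC_m-(1-\theta)\kappa C_m'$. The $m$th chaos of $\Sigma_p$ is consequently
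$$C_m(\chi_m)+(1-\theta)\kappa\,C_m'(\chi)+o(1), \tag{5.7}$$
where $\check\chi=-\xi p$, $\check\chi_m=q_m\check\chi$ and $q_m=1+\theta\mu-\theta m$.

*Step 3: summation over $m$.* The first two moments of the Poisson distribution give
$$\sum_{m\ge1}\frac{\mu^m}{m!}q_m=e^\mu-1-\theta\mu,\qquad \sum_{m\ge1}\frac{\mu^m}{m!}\,m\,(q_m-1+\theta)=0,$$
$$\sum_{m\ge1}\frac{\mu^m}{m!}\big(q_m^2+\theta(1-\theta)m\big)=(1+\theta\mu)(e^\mu-1-\theta\mu).$$
We combine (5.7) with Lemma 4 and (4.5). Sums and integrals can be exchanged because all $\omega_i>2$. By the third identity, $\Sigma_p-\mathbb E[\Sigma_p\mid a]$ is asymptotically normal with variance
$$V_1=\frac14\int_0^\infty\mu(1+\theta\mu)(e^\mu-1-\theta\mu)\,p^2\,d\xi.$$
In the covariance with $f$, the second identity cancels the unknown function $h_\infty$. The first identity then gives
$$\operatorname{Cov}(f,\Sigma_p\mid a)+\frac12\int g\,\phi^{(1)}d\rho_a\to0,\qquad \check\phi^{(1)}=(e^\mu-1-\theta\mu)p. \tag{5.8}$$
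Every sequence of tests has a subsequence along which (5.8) holds. So it holds uniformly over tests.

*Step 4: the average over $a$.* Lemma 5 gives
$$\mathbb E[FD_p]=-\mathbb E\int F'\phi^{(0)}d\rho_a+o(1),\qquad \check\phi^{(0)}=(1+\theta\mu)p. \tag{5.9}$$
Up to a constant, $D_p=\operatorname{Tr}\Psi(a)$, where $\Psi'$ has sine transform $-\xi(1+\theta\mu)p$. Taking $F=e^{irD_p}$ in (5.9) gives
$$\mathbb E[D_pe^{irD_p}]=irV_0\,\mathbb Ee^{irD_p}+o(1),\qquad V_0=\frac12\int_0^\infty\mu(1+\theta\mu)^2p^2\,d\xi.$$
Hence $D_p\Rightarrow N(0,V_0)$. The conditional limit in Step 3 does not depend on $a$, so $Z\Rightarrow N(0,V_0+V_1)$, and $V_0+V_1=V_p$.

Finally, take $F=\mathbb E[f\mid a]$ in (5.9) and add the expectation of (5.8) on $\mathcal E$. Uniform integrability follows from Step 2 and from the bound $|\int g\psi\,d\rho_a|\le C\sqrt{b(1)}$ for $\psi\in\mathcal R$, a consequence of (4.1). Since $\phi^{(1)}+2\phi^{(0)}=\phi_p$, this proves (5.4). ∎

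## VI. Changing the Index by Two

For $0<\epsilon<\delta$ put $\Lambda(a)=\int g\,\psi_\epsilon\,d\rho_a$.

**Proposition 7.** *Uniformly over tests,*
$$|\mathbb E_{\nu+2}f-\mathbb E_\nu f|\le C(\nu+1)/t. \tag{6.1}$$
*If also $\nu\to\infty$, then for each fixed $\epsilon$,*
$$\mathbb E_{\nu+2}f-\mathbb E_\nu f=\frac{4\nu}t\Big(-\frac12\mathbb E_\nu\Lambda(a)+O(\epsilon)+o(1)\Big). \tag{6.2}$$
*The constant $C$ and the constant in $O(\epsilon)$ depend only on $\theta$.*

*Proof. Step 1: a coupling.* Let $Y=WW^\dagger/t^2$, and let $v\in\mathbb C^n$ be an independent standard Gaussian vector. Set
$$Y_s=Y-s\,vv^\dagger/t^2,\qquad 0\le s\le s_0=t^2/(v^\dagger Y^{-1}v).$$
Let $\sigma_k(s)^2$ be the eigenvalues of $Y_s$. Let $a(s)$ have entries $\pm\sigma_k(s)$ and $\nu$ further zeros.

Then $a(s_0)$ has the law of index $\nu+2$. Indeed, rotate $v$ onto the last coordinate. The matrix $t^2Y_{s_0}$ becomes the Gram matrix of the rows of $W$, with the last row projected onto the span of the others. Given the other rows, this projection is an isotropic Gaussian vector in $n-1$ dimensions. The nonzero eigenvalues are therefore those of an $(n-1)\times(n+\nu)$ Wishart matrix with one independent column added.

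The removed component has squared length $2N\Gamma_{\nu+1}$, where $\Gamma_j$ denotes a gamma variable of shape $j$. Thus $s_0$ has the law of $2N\Gamma_{\nu+1}/\Gamma_n$, with independent factors. Consequently $s_0/(4\nu+4)$ is bounded in $L^2$, and it tends to $1$ if $\nu\to\infty$. Also $\mathbb P(s_0>t)\le e^{-ct}$.

Let $b_s$ be the function $b$ for $a(s)$. It increases with $s$, and by interlacing it changes by at most $2/(t\omega)$. Define
$$\Omega_s=\{s<s_0,\ \ b_s(\delta/8)\ge0.9,\ \ b_s(\delta)\le1.1\}.$$
The set of $s\le t$ for which $\Omega_s$ holds is an interval. By Lemma 5 it equals $[0,s_0)$ with probability $1-O(t^{-2})$. Since $0\le F\le1$,
$$\mathbb E_{\nu+2}f-\mathbb E_\nu f=\mathbb E\int_0^t1_{\Omega_s}\frac{d}{ds}F(a(s))\,ds+O(t^{-2}). \tag{6.3}$$

*Step 2: the velocity.* Let $e_k$ be the squared modulus of the component of $v$ along the $k$th eigenvector of $Y_s$. Then
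$$\frac d{ds}F(a(s))=-t^{-2}\sum_ke_k\,g[\sigma_k,-\sigma_k].$$
We have $b(\delta/8)\le(8/\delta)\rho_a([-\delta,\delta])+b(\delta)/4$. Hence on $\Omega_s$ the interval $[-\delta,\delta]$ contains between $\delta t/20$ and $Ct$ nonzero eigenvalues, which are almost surely distinct. Moreover $\sum_{\sigma_k>\delta}\sigma_k^{-2}\le Ct$. Lemma 3 and the case $m=1$ of (4.1) give
$$\Big|\frac d{ds}F(a(s))\Big|\le\frac C{t^2}\,\Xi_s,\qquad \Xi_s=\sum_{\sigma_k\le\delta}e_k+\Big(t\sum_{\sigma_k>\delta}\frac{e_k^2}{\sigma_k^2}\Big)^{1/2}. \tag{6.4}$$

The density of $Y$ is proportional to $(\det Y)^\nu e^{-t^2\operatorname{Tr}Y/2N}$, and $s<s_0$ means $Y_s>0$. Given such a $Y_s$, the $e_k$ therefore have joint density proportional to
$$\Big(1+\sum_k\ell_ke_k\Big)^\nu\exp\Big(-\Big(1+\frac s{2N}\Big)\sum_ke_k\Big),\qquad \ell_k=\frac s{t^2\sigma_k^2}.$$
Integration by parts along $e_k\partial_{e_k}$ gives
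$$\Big(1+\frac s{2N}\Big)\mathbb E[e_k\mid Y_s]=1+\pi_k,\qquad 0\le\pi_k\le\nu\ell_k\,\mathbb E[e_k\mid Y_s],\qquad \sum_k\pi_k\le\nu.$$
For $\sigma_k>\delta$ and $s\le t$ we have $\nu\ell_k=o(1)$, so $\pi_k=o(1)$ uniformly. For these $k$, integration by parts along $e_k^2\partial_{e_k}$ gives $\mathbb E[e_k^2\mid Y_s]\le3$. Thus $\mathbb E[\Xi_s\mid Y_s]\le Ct$ on $\Omega_s$, and
$$t^{-2}\,\mathbb E\int_0^t1_{\Omega_s}\Xi_s\,ds\le C\,\mathbb Es_0/t\le C(\nu+1)/t. \tag{6.5}$$
This proves (6.1).

On $\Omega_s$ we also have $\sum_{\sigma_k>\delta}|g[\sigma_k,-\sigma_k]|\le Ct$. The bounds on $\pi_k$ and Lemma 3 then give, uniformly,
$$-t\,\mathbb E\Big[\frac d{ds}F(a(s))\,\Big|\,Y_s\Big]=\frac1t\sum_kg[\sigma_k,-\sigma_k]+o(1)=\frac12\Lambda(a(s))+O\big(\epsilon b_s(\epsilon)+\epsilon^2\big)+o(1). \tag{6.6}$$
The last equality follows by inserting $1=\sigma_k^2/(\sigma_k^2+\epsilon^2)+\epsilon^2/(\sigma_k^2+\epsilon^2)$.

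*Step 3: removing the dependence on $s$.* Put $a^r=a+r\psi_\epsilon(a)/t$ for $0\le r\le1$. Then $\Lambda(a)=\partial_rF(a^r)|_{r=0}$. By (4.3),
$$|\partial_r^2F(a^r)|\le C\int\psi_\epsilon^2\,d\rho_a,$$
which is bounded on $\Omega_s$ by a constant $C_\epsilon$.

The map $a\mapsto a^r$ changes each $\sigma_k$ and its velocity by a factor $1+O_\epsilon(1/t)$. So (6.4) also holds for the path $a(s)^r$. By (6.5), $\sup_s|F(a(s)^r)-F(a(0)^r)|\to0$ in probability for each fixed $r$. Approximating $\Lambda$ by a difference quotient gives
$$\sup_s|\Lambda(a(s))-\Lambda(a(0))|\le C_\epsilon r+o(1)$$
in probability. As $r>0$ is arbitrary, the left side tends to zero in probability.

If $\nu\to\infty$, it follows that $(4\nu)^{-1}\int_0^t1_{\Omega_s}\Lambda(a(s))\,ds-\Lambda(a(0))$ tends to zero in probability. It is also bounded in $L^2$. Inserting (6.6) into (6.3) now proves (6.2). ∎

## VII. Bounds and Generalizations

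### A. Proof of the theorem

The functions $wp$ are dense in $L^2(0,\infty)$, by uniqueness of the Laplace transform. For each $\epsilon$ choose $p$ with $\|wp-e^{-\epsilon\xi}\|_{L^2}\le\epsilon$. Since $\mathcal W$ is bounded and integrable,
$$V_p\to J,\qquad d_p\to J\qquad(\epsilon\to0). \tag{7.1}$$
Passing to a subsequence, assume that $|\nu'^2-\nu^2|/t\to d\in[0,\infty]$. We treat $\nu\le\nu'$. The other order is the same with signs reversed.

*Attainment.* Use a test that compares $\Sigma_p$ with a threshold. By Proposition 6, its two laws are asymptotically normal with variance $V_p$, and their centers differ by $d_pd$ in the limit. By (7.1), this gives the lower bounds in (2.2) and (2.3). It also settles the case $d=\infty$.

*Optimality.* Let $d<\infty$, and take any sequence of tests $f$. By (4.1), (4.5) and Lemma 5,
$$\mathbb E_j\Big|\int g\,(\phi_p-\psi_\epsilon)\,d\rho_a\Big|\le C\epsilon+o(1).$$
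Propositions 6 and 7 hold along every admissible sequence of indices. Hence, uniformly over indices $t^{1/4}\le j<\nu'$,
$$\mathbb E_{j+2}f-\mathbb E_jf=\frac{4(j+1)}t\big(\mathbb E_j[fZ]+O(\epsilon)+o(1)\big).$$
For every real $c$ we have $\pm\mathbb E_j[fZ]\le c\,\mathbb E_jf+\mathbb E_j(\pm Z-c)_+$. Using the normal limit of $Z$ and optimizing over $c$,
$$|\mathbb E_j[fZ]|\le\sqrt{V_p}\;I(\mathbb E_jf)+o(1),\qquad I=\Phi'\circ\Phi^{-1}.$$

Regard $\mathbb E_jf$ as a function of $\vartheta=(j^2-\nu^2)/t$, and interpolate linearly. The mesh $4(j+1)/t$ tends to zero. By (6.1), these functions are uniformly Lipschitz. The indices $j<t^{1/4}$ occupy an interval of vanishing length. Letting $N\to\infty$ and then $\epsilon\to0$, we find that every subsequential limit $\alpha(\vartheta)$ satisfies
$$|\alpha'|\le\sqrt J\,I(\alpha)$$
almost everywhere. Thus $\Phi^{-1}(\alpha)$ is $\sqrt J$-Lipschitz wherever it is finite, and
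$$\alpha(d)\le\Phi\big(\Phi^{-1}(\alpha(0))+\sqrt J\,d\big).$$
This is the upper bound in (2.3). The resulting bound on $\alpha(d)-\alpha(0)$ is largest at $\Phi^{-1}(\alpha(0))=-\sqrt J\,d/2$, which gives the upper bound in (2.2). ∎

### B. Two consequences

When index $\nu$ is tested against index zero, the restriction $\nu\ll t$ can be removed.

**Corollary 8.** *Fix $\theta\in[0,1)$. Let $N$ and $\nu$ be even, with $\nu\to\infty$, $\nu=o(N)$ and $0<t=o(N)$. Then*
$$\|\mathbb P_\nu-\mathbb P_0\|=2\Phi\big(\sqrt{J(\theta)}\,\nu^2/2t\big)-1+o(1).$$

*Proof.* By the theorem, only subsequences with $t=O(\nu)$ remain. Choose $t'$ with $\nu\ll t'\ll\min(\nu^2,N)$. By Lemma 1, the spectrum of $K$ can be used to generate that of $A+\sqrt t\,G$. Adding an independent GUE matrix then generates the spectrum of $A+\sqrt{t'}\,G$. Neither step increases total variation. The last spectrum distinguishes $\nu$ from $0$ with vanishing error, by the theorem at $\theta=0$. ∎

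The impossibility statement persists under further perturbations.

**Corollary 9.** *Assume (2.1). Let $P'$ be any random complex matrix, independent of $A$ and $G$, whose law is invariant under unitary conjugation and does not depend on the index. The spectra of $A+\sqrt t\,G+P'$ for the indices $\nu$ and $\nu'$ are at total variation distance at most*
$$2\Phi\Big(\frac{\pi\,|\nu^2-\nu'^2|}{2\sqrt{96}\;t}\Big)-1+o(1).$$

*Proof.* By invariance, this spectrum can be generated from that of $A+\sqrt t\,G$ without knowing the index. ∎

In particular, $P'$ may be any perturbation of the Haar-rotated form in the first model of [2].

## VIII. Conclusion

For the chiral GUE with a Gaussian perturbation that is not purely anti-Hermitian, we have determined the best possible test between two indices in the range (2.1). Neighboring indices become indistinguishable once $t\gg\nu$. The presence of many zero modes remains visible up to $t\sim\nu^2$, through the displacement they impose on the other levels. Beyond that scale no function of the eigenvalues reveals them.

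Several cases remain open. The bound (4.1) degenerates at $\theta=1$, although $J(1)$ is finite. We have not treated $t$ of order $N$, non-Gaussian $A$, or Haar-rotated perturbations with no Gaussian part. For Majorana modes, the natural next question is the corresponding threshold when particle-hole symmetry is preserved.
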